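# Anytime Safe PAC Reasoning on Arbitrary Streams, with Exactly Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Sending easy queries to a non-thinking model saves computation, but the resulting loss is seen only when the thinking model is called anyway. B-PAC reasoning (Yu et al., 2026) keeps the risk of every deployed router below a tolerance $\epsilon$ on i.i.d. streams. It does not control the loss of the delivered answers on other streams, and it has no bound on the number of calls. We introduce *Defensive PAC* (D-PAC) *reasoning*, which allows several uncertainty scores and several non-thinking models. On i.i.d. streams it keeps the B-PAC guarantee and saves the optimal number of calls up to $\tilde O(T^{2/3})$. On every stream, with high probability, its realized average loss never exceeds $\epsilon$. We determine exactly how much efficiency this stronger guarantee permits. For $\epsilon\le1/4$, D-PAC obtains a fraction $2\sqrt\epsilon-\epsilon$ of the savings of the best router that meets the tolerance in hindsight, and no safe method can guarantee more. With one non-thinking model, against routers that must meet the tolerance at all times, we find the optimal fraction for every $\epsilon$. Its reciprocal is $\ln\frac1\epsilon-\ln\ln\frac1\epsilon+O(1)$ as $\epsilon\to0$.

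## 1. Introduction

A large reasoning model is expensive to run, and a cheaper model answers many queries equally well. A router that chooses between them should avoid as many expensive calls as it can while keeping the loss of quality within a tolerance. The difficulty is that the router never observes the loss on the queries where it incurs one.

Yu et al. (2026) address this with B-PAC reasoning, which bets on the safety of each candidate threshold. Their main result (Theorem 4.2) is that, for i.i.d. queries, all deployed routers have risk at most $\epsilon$ with probability $1-\alpha$. Three gaps remain.

First, their non-stationary result (Theorem 5.1) bounds a weighted risk that the *current* threshold would have had in the past. It does not bound the loss users received. Section 6 gives streams on which the expected average loss exceeds $0.58$ although $\epsilon=0.08$. Second, their efficiency theorem concerns a surrogate for wealth and does not count calls. Third, they leave open the use of several models or several scores.

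We close these gaps by changing what the gamblers bet on. D-PAC deploys a certified router for as long as two running checks pass. If a check fails, it starts to announce a *forecast* of each hidden loss, chosen so that the gamblers' total wealth is a supermartingale on every stream. The forecasts can then be treated as if they were the losses. What remains is a budgeting problem with known costs, which we solve exactly.

Our contributions are:

1. **Safety.** D-PAC has the i.i.d. guarantee of B-PAC for any finite class of routers. It also controls the realized loss at all times on arbitrary streams, with no slack (Theorem 4.2).
2. **Efficiency.** The same procedure is asymptotically optimal on i.i.d. streams and attains the exact worst-case savings curve on arbitrary ones (Theorems 4.3 and 4.4). Its ratio is $2\sqrt\epsilon-\epsilon$, whereas general best-of-both-worlds results for budgeted learning have ratio $\epsilon$. At $\epsilon=0.08$ these are $0.486$ and $0.08$.
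3. **Anytime safe benchmarks.** When the benchmark obeys the same constraint as the learner, we determine the optimal competitive ratio for every $\epsilon$ (Theorem 5.1).

## 2. Problem Setup

There is one thinking model $f$ and there are $M\ge1$ non-thinking models. At round $t$ the environment picks a pair $(X_t,l_t)$, possibly depending on the whole past. Here $X_t$ is everything visible before routing, including uncertainty scores. The hidden vector $l_t\in[0,1]^M$ holds the losses of the non-thinking models relative to $f$.

Write $|a|=\sum_ja_j$. The learner sees $X_t$ and picks $a_t\in[0,1]^M$ with $|a_t|\le1$. It returns the answer of model $j$ with probability $a_{t,j}$, and then observes nothing. With the remaining probability $\pi_t=1-|a_t|$ it calls $f$, incurs no loss and observes $l_t$. Let $\xi_t$ indicate a call, let $l^{\rm out}_t$ be the loss of the returned answer, and let $\mathcal F_t$ be the full history through round $t$. Set

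$$R_t=\mathbb E[l_t^{\rm out}\mid\mathcal F_{t-1}],\qquad \mathrm{ER}_t=\frac1t\sum_{i\le t}l_i^{\rm out},\qquad A_t=\sum_{i\le t}(1-\xi_i).$$

These are the risk of the deployed model, the empirical risk, and the number of saved calls. Fix $\epsilon,\alpha\in(0,1)$.

**Definition 2.1 (Anytime safety).** A method is *anytime safe* if both of the following hold:

$$\mathbb P(\forall t:\ R_t\le\epsilon)\ge1-\alpha\quad\text{on every i.i.d. stream,}\tag{1}$$

$$\mathbb P(\forall t:\ \mathrm{ER}_t\le\epsilon)\ge1-\alpha\quad\text{on every stream.}\tag{2}$$

Property (1) is the anytime $(\epsilon,\alpha)$-PAC efficiency of Yu et al.

**Remark 2.2 (Why the empirical risk).** Requiring (1) on every stream would be too restrictive. An environment that can compute $a_t$ may set all losses to one as soon as $|a_t|>\epsilon$.

A *router* maps $x$ to a vector $g(x)\in[0,1]^M$ with $|g(x)|\le1$. Let $\mathcal G$ be a class of $N$ routers that contains $0$ and the router $\bar g\equiv(1,0,\dots,0)$. Let $\mathcal H$ be its convex hull. The setting of B-PAC has $M=1$ and thresholds on one score. Our class may contain thresholds on any number of scores.

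For a sequence of vectors $v=(v_i)$ and a set $J$ of rounds, put

$$S_J(v)=\sum_{i\in J}|v_i|,\qquad L_J(v)=\sum_{i\in J}\langle v_i,l_i\rangle .$$

The subscript $t$ stands for $J=\{1,\dots,t\}$, and a router $h$ stands for the sequence $(h(X_i))$. On an i.i.d. stream, let $s(h)=\mathbb E|h(X_1)|$ and $r(h)=\mathbb E\langle h(X_1),l_1\rangle$. We use three benchmarks, each a maximum over $h\in\mathcal H$:

$$\begin{aligned}
s^*&=\max\{s(h):r(h)\le\epsilon\},\\
V_T&=\max\{S_T(h):L_T(h)\le\epsilon T\},\\
V_T^\circ&=\max\{S_T(h):L_t(h)\le\epsilon t\text{ for all }t\le T\}\ \le\ V_T .
\end{aligned}$$

## 3. Defensive PAC Reasoning

We describe the routing mechanism, then the selection of the router, and finally the parameters.

### 3.1 Routing Mechanism

The method uses an accuracy schedule $\delta_t\downarrow0$ and an error scale $\Delta_t$, both given in Section 3.3. At each round it forms a proposal $b_t$ and plays

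$$a_t=(1-\rho_t)b_t,\qquad\rho_t=\min\{1,64\delta_t\}.$$

This thinning supplies both exploration and a safety margin. Let $T_{\rm warm}$ be the last round with $\rho_t=1$. We set $b_t=0$ for $t\le T_{\rm warm}$.

### 3.2 Router Selection as a Betting Process

**Step 1: IPS estimator.** As in B-PAC, we use inverse propensity scoring. Let $Z_t=\xi_tl_t/\pi_t$ and $\hat L_J(v)=\sum_{i\in J}\langle v_i,Z_i\rangle$.

**Step 2: Certified stage.** For $t\ge T_{\rm warm}$, let $h_{t+1}$ attain

$$\hat V_t=\max\{S_t(h):h\in\mathcal H,\ \hat L_t(h)\le\epsilon t\},$$

with ties broken by a fixed rule. Put $w_t=h_t(X_t)$ for $t>T_{\rm warm}$, and $w_t=0$ before. The alarm time $\tau\le\infty$ is the first $t>T_{\rm warm}$ at which one of the following checks fails:

$$\hat L_t(w)\le\epsilon t+12\epsilon\Delta_t,\qquad S_t(w)\ge\hat V_t-T_{\rm warm}-30\Delta_t.\tag{3}$$

For $t\le\tau$ the proposal is $b_t=\kappa w_t$, where $\kappa\in(0,1]$ is a constant. At the alarm we record $Q=\min\{\epsilon\tau,\hat L_\tau(w)\}$.

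**Step 3: Defensive stage.** For $t>\tau$ we use a continuous *spending function* $B_t:[0,1]\to[0,1]$, determined by past observations. There is one gambler for each $g\in\mathcal G$ and one extra gambler $\star$. All wealths are set to one before round $\tau+1$, and again after each later round that is a power of two. With $K(\cdot)$ the current wealths, define

$$q_t=\sum_{g\in\mathcal G}K(g)g(X_t),\qquad D_t(p)=K(\star)B_t(p)-|q_t|.$$

The forecast $p_t$ is the smallest $p\in[0,1]$ with $D_t(p)\le0$, or $1$ if there is none. The proposal is

$$b_t=B_t(p_t)\,q_t/|q_t|.\tag{4}$$

Wealths stay positive and $\bar g\in\mathcal G$, so $q_t\ne0$. After the round we update

$$\begin{aligned}
K(g)&\leftarrow K(g)\big(1+\delta_t^2\,[\,|g(X_t)|p_t-\langle g(X_t),Z_t\rangle]\big),\\
K(\star)&\leftarrow K(\star)\big(1+\delta_t^2\,[\langle b_t,Z_t\rangle-|b_t|p_t]\big).
\end{aligned}\tag{5}$$

**Betting explanation.** Gambler $g$ profits when the forecasts overstate the loss of router $g$. Gambler $\star$ profits when they understate the learner's own loss. If nobody becomes rich, then good routers remain affordable at the forecast prices, and a learner that keeps its budget at those prices is safe.

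### 3.3 Hyperparameter Selection

**Choice of $\delta_t$.** Epoch $k\ge0$ consists of the rounds $2^{k-1}<t\le2^k$. For $t$ in epoch $k$, set

$$\Gamma_t=\ln\frac{15N(k+1)(k+2)}{\alpha},\qquad\delta_t=\Big(\frac{\Gamma_t}{\epsilon2^k}\Big)^{1/3},\qquad\Delta_t=2^k\delta_t .$$

Thus $\Delta_T=O\big((T^2\ln(N\ln(eT)/\alpha)/\epsilon)^{1/3}\big)$, with no dependence on $M$.

**Choice of $\kappa$ and $B_t$.** A rule $(\kappa,(B_t))$ is *admissible* if, for every sequence of forecasts,

$$\kappa Q+\sum_{\tau<i\le t}p_iB_i(p_i)\le\epsilon t\qquad\text{for all }t>\tau.\tag{6}$$

The *default rule* is $\kappa=1$ and $B_t(p)=\min\{1,\epsilon/p\}$, with $B_t(0)=1$. It is admissible because $Q\le\epsilon\tau$ and $pB_t(p)\le\epsilon$.

> **Algorithm 1: D-PAC reasoning.** For $t=1,2,\dots$:
> 1. Observe $X_t$. Set $b_t=\kappa w_t$ if no alarm has occurred, and use (4) otherwise.
> 2. Route according to $a_t=(1-\rho_t)b_t$ and compute $Z_t$.
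> 3. In the certified stage, test (3). In the defensive stage, apply (5).

## 4. Theoretical Analysis

We treat safety first and efficiency second. Proofs are in Appendix A. For a given stream and rule, all our guarantees hold on one common event of probability at least $1-\alpha$.

### 4.1 Safety of D-PAC Reasoning

The wealth in B-PAC is a supermartingale under a null hypothesis. The total wealth in D-PAC needs no hypothesis.

**Lemma 4.1 (Supermartingale property).** On every stream, between resets, $K(\star)+\sum_gK(g)$ is a nonnegative supermartingale.

**Theorem 4.2 (Anytime safety).** For every $M$, every class $\mathcal G$ as above and every admissible rule, D-PAC satisfies both (1) and (2).

### 4.2 Efficiency of D-PAC Reasoning

Define the savings curve

$$\varphi(s)=\epsilon(1-s)+\begin{cases}s^2,&s\le1/2,\\ s-1/4,&s>1/2.\end{cases}$$

**Theorem 4.3 (Efficiency).** Under the default rule, with probability at least $1-\alpha$, the following hold for all $T$.

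(a) On an i.i.d. stream, $A_T\ge s^*T-230\Delta_T$.

(b) On any stream, $A_T\ge T\varphi(V_T/T)-230\Delta_T$. If $\epsilon\le1/4$, then in particular

$$A_T\ge(2\sqrt\epsilon-\epsilon)V_T-230\Delta_T .$$

The whole curve is optimal, even for a learner that sees each loss before routing.

**Theorem 4.4 (Optimality).** Let $\epsilon\le1/4$, $M=1$, $X_t=l_t$ and $\mathcal G=\{0,\bar g,\mathbb I\{x<1\}\}$. Fix a rational $s\in(\epsilon,1]$, and let $T$ range over even integers with $sT$ an integer.

(a) There is a stream with $V_T=sT$ on which every sequence of decisions with $\mathrm{ER}_t\le\epsilon$ for all $t\le T$ has $A_T\le T\varphi(s)$.

(b) Let $s\le1/2$ and $\alpha<1/2$. Suppose a method satisfies (2), and on each i.i.d. stream has $A_t\ge s^*t-o(t)$ with probability at least $1-\alpha$. Then there is a stream with $V_T^\circ=sT$ on which $A_T\le T\varphi(s)+o(T)$ with probability at least $1-2\alpha$.

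Letting $s\uparrow\sqrt\epsilon$ shows that $2\sqrt\epsilon-\epsilon$ is the optimal ratio against $V_T$. It is also the optimal ratio against $V_T^\circ$ among methods that are asymptotically optimal on i.i.d. streams.

## 5. Extension to Anytime Safe Benchmarks

The benchmark $V_T^\circ$ obeys the same constraint as the learner. For small $\epsilon$, giving up i.i.d. optimality allows a much larger ratio against it. In this section $M=1$.

### 5.1 D-PAC Reasoning with a Banked Budget

A *chain* is a sequence $1\ge x_0>x_1>\dots>x_m>\epsilon$ with $m\ge0$. Define

$$F(x_0,\dots,x_m)=\sum_{j=1}^m\Big(1-\frac{x_j}{x_{j-1}}\Big)\prod_{i=j}^m\Big(1-\frac\epsilon{x_i}\Big),\qquad c(\epsilon)=1+\sup_{\text{chains}}F .$$

Since $1-z\le\ln(1/z)$, we have $1\le c(\epsilon)\le1+\ln(1/\epsilon)$.

The rule follows a planner who may revise past spending. The planner's budget is a finitely supported measure $\nu_t$ of mass $\epsilon t$ on the *levels* $(0,1]\cup\{\infty\}$. Mass at level $\mu$ is assigned to queries with forecast $\mu$ and saves $1/\mu$ calls per unit. Level $\infty$ holds unused budget. Initially $\nu_\tau$ has mass $Q$ at $1$ and mass $\epsilon\tau-Q$ at $\infty$.

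At round $t>\tau$, add mass $\epsilon$ at $\infty$. Then move as much mass as possible, up to $p_t$, from levels above $p_t$ to level $p_t$, taking the highest levels first. Write $y_t(\theta)=\nu_t((\theta,\infty])$. The planner's savings increase by $G_t(p_t)$, where

$$G_t(p)=\int_p^\infty\frac{\min\{p,\ y_{t-1}(\theta)+\epsilon\}}{\theta^2}\,d\theta\quad(p>0),\qquad G_t(0)=1.\tag{7}$$

The function $G_t$ takes values in $[0,1]$, equals one on $[0,\epsilon]$, and is continuous. The *banking rule* is

$$\kappa=1/c(\epsilon),\qquad B_t(p)=G_t(p)/c(\epsilon).$$

### 5.2 The Optimal Ratio

**Theorem 5.1 (Exact ratio).** Let $M=1$ and $\epsilon\in(0,1)$.

(a) The banking rule is admissible, so (1) and (2) hold. On any stream, with probability at least $1-\alpha$,

$$A_T\ge V_T^\circ/c(\epsilon)-230\Delta_T\qquad\text{for all }T.$$

(b) Let $\alpha<1/2$ and $\gamma>1/c(\epsilon)$. There is a finite class of threshold routers for which no method satisfying (2) admits a function $e(T)=o(T)$ with $\mathbb P(\forall T:A_T\ge\gamma V_T^\circ-e(T))\ge1-\alpha$ on every stream.

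(c) If $\Lambda=\ln(1/\epsilon)\ge1$, then $\Lambda-\ln\Lambda-3\le c(\epsilon)\le\Lambda-\ln\Lambda+2$.

## 6. Comparison with B-PAC Reasoning

We show that B-PAC does not have property (2) under the settings of Yu et al. These are $\epsilon=0.08$, $\alpha=0.1$, the threshold grid $\{0,0.001,\dots,1\}$, and exploration probability $0.7$ for $200$ rounds and $0.05$ afterwards. Their stakes are capped so that one round multiplies a wealth by at least $0.1$.

Fix $k\ge1$. Present $200+625(k-1)$ queries of loss zero. Then, for $j=1,\dots,1000$ in turn, present $k$ queries with score $1-j/1000$ and loss one.

Consider a threshold below which no loss has yet occurred. Their stake formula gives it a stake of at least $0.7$ in rounds $11$ to $200$, and of $0.9/18.92$ afterwards. After the loss-free prefix, its wealth is therefore at least

$$1.056^{190}\,e^{0.0037\cdot625(k-1)}>10010\cdot10^{k-1}.$$

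Before any query of block $j$, at most $k-1$ losses have occurred below the threshold $1-(j-1)/1000$, and none below any smaller threshold. All these thresholds have wealth above $10010=1001/\alpha$. Hence both their fixed-sequence rule and their non-stationary rule with uniform prior keep the non-thinking answer with probability $0.95$. At the end of the stream,

$$\mathbb E[\mathrm{ER}]=\frac{950k}{1625k-425}>0.58 .$$

Their theorems are not contradicted. Each threshold has its own budget, and the learner draws on one budget after another.

## 7. Related Work

**Risk control and PAC reasoning.** The problem and the use of IPS with betting come from Yu et al. (2026), who build on the offline method of Zeng et al. (2025). Xu et al. (2024) give anytime-valid risk control with actively queried i.i.d. labels. Gangrade et al. (2021) study online selective classification with feedback only on abstention.

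Kiyani et al. (2026) control empirical error rates on arbitrary streams by randomized verification. Their theorem has an additive slack and does not bound the number of calls. Yeh et al. (2026) obtain regret bounds, with feedback in every round, against decisions that exceed the tolerance in only $o(T)$ rounds. They also show that sublinear regret is impossible against decisions that meet the tolerance on average. Theorems 4.3 and 4.4 determine what is possible against that benchmark in routing.

**Online learning under budgets.** Mannor et al. (2009) show that the convex hull of the constrained reward-in-hindsight is asymptotically attainable through calibrated forecasts, and is the highest attainable target for one constraint. The curve $\varphi$ is a convexification of this kind. We add its closed form and attain it with finite-time bounds, hidden losses, no violation at any time, and property (1).

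For bandits with knapsacks and per-round budget $\epsilon$, Castiglioni et al. (2022) obtain ratio $\epsilon$ together with stochastic optimality. Fikioris and Tardos (2023) show that ratio $\epsilon$ is tight in general and improve it under approximate stationarity, where square-root ratios also arise. We need no stationarity, because in routing every accepted answer saves exactly one call. Logarithmic ratios are classical for online knapsacks with known costs and fixed capacity (Zhou et al., 2008). Growing budgets are studied by Thielen et al. (2016) and Yang et al. (2024). We are not aware of an earlier determination of $c(\epsilon)$, even for known costs.

**Techniques.** Choosing a forecast that neutralizes a gambler is defensive forecasting (Vovk et al., 2005; Vovk, 2007). Bechavod et al. (2025) use decision-calibrated forecasts for long-term constraints. The test-and-switch design follows Bubeck and Slivkins (2012). Tracking a fixed fraction of the offline optimum follows El-Yaniv et al. (2001) and Lin et al. (2019).

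## 8. Conclusion

D-PAC keeps the i.i.d. guarantee of B-PAC and controls the delivered loss on every stream. Its two spending rules attain the optimal competitive ratios against $V_T$ and $V_T^\circ$.

**Limitations.** The results are theoretical. The constants are not tuned, and the warm-up lasts about $64^3\Gamma_t/\epsilon$ rounds. Our optimality claims concern the leading terms, not the remainder $\Delta_T$. Cost is measured in thinking-model calls only, and a call must reveal the losses of all non-thinking models. Theorem 5.1 is proved for $M=1$.

## Appendix A. Technical Proofs

### A.1 Preliminary Lemmas

From one epoch to the next, $\Gamma_t$ grows by a factor in $[1,2]$. So $\delta_t$ is nonincreasing, $\delta_t\le2^{1/3}\delta_{t+1}$, and $\Delta_t$ grows by a factor of at least $2^{2/3}$ per epoch. We use the following consequences freely.

- $\Delta_t\ge1$, $\ t\delta_t\le\Delta_t\le2t\delta_t$, and $\Gamma_t/\delta_t^2=\epsilon\Delta_t$.
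- The values of $\Delta$ over all epochs up to that of $t$ sum to at most $3\Delta_t$. Also $\sum_{T_{\rm warm}<i\le t}\delta_i\le\frac32\Delta_t$.
- $\min\{t,T_{\rm warm}\}\le64\Delta_t$.
- For $t\ge T_{\rm warm}$ we have $\delta_t\le1/50$, and $\pi_i\ge\delta_t$ for all $i\le t$.

All our guarantees are trivial up to time $T_{\rm warm}$. We use Ville's inequality: a nonnegative supermartingale started at a constant $K_0$ ever reaches $x$ with probability at most $K_0/x$. Let $\mathcal F_{t-1}^+$ be generated by $\mathcal F_{t-1}$ and $(X_t,l_t)$. Then $\mathbb E[Z_t\mid\mathcal F_{t-1}^+]=l_t$.

**Proof of Lemma 4.1.** Each factor in (5) is within $\delta_t$ of one, so wealths are positive. With $d_t=q_t/|q_t|$, the total wealth changes by

$$\delta_t^2D_t(p_t)\big(\langle d_t,Z_t\rangle-p_t\big).$$

Given $\mathcal F_{t-1}^+$, this has mean $\delta_t^2D_t(p_t)(\langle d_t,l_t\rangle-p_t)$. By continuity of $D_t$ there are three cases: $D_t(p_t)=0$; or $p_t=0$ and $D_t(0)\le0$; or $p_t=1$ and $D_t(1)>0$. Since $\langle d_t,l_t\rangle\in[0,1]$, the mean is nonpositive in each case. ∎

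**Lemma A.1.** Let $\delta\le1$, and let $Y_1,\dots,Y_n\in[0,1/\delta]$ be adapted, with conditional means $\bar Y_i$. With probability at least $1-2e^{-\Gamma}$,

$$\Big|\sum_{i\le t}(Y_i-\bar Y_i)\Big|\le\delta\sum_{i\le t}\bar Y_i+\Gamma/\delta^2\qquad\text{for all }t\le n.$$

*Proof.* Use $e^z\le1+z+z^2$ for $|z|\le1$, and $Y_i^2\le Y_i/\delta$. The conditional mean of $e^{\pm\delta^2Y_i}$ is then at most $\exp((\pm\delta^2+\delta^3)\bar Y_i)$. Apply Ville's inequality to the two supermartingales $\exp\big(\delta^2\sum_{i\le t}[\pm(Y_i-\bar Y_i)-\delta\bar Y_i]\big)$. ∎

**The good event.** For each epoch $k$ with $2^k\ge T_{\rm warm}$, apply Lemma A.1 with $n=2^k$ and that epoch's $\delta$ and $\Gamma$ to the following sequences.

- In the filtration $(\mathcal F_i^+)$: the sequences $\langle b_i,Z_i\rangle$, $\ l_i^{\rm out}$ and $1-\xi_i$; and, for each $g\in\mathcal G$, the sequence $\langle g(X_i),Z_i\rangle$ and its restriction to the defensive rounds of epoch $k$.
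- On an i.i.d. stream, also in the filtration $(\mathcal F_i)$: the sequences $\langle w_i,Z_i\rangle$ and $|w_i|$; and, for each $g\in\mathcal G$, the sequences $\langle g(X_i),Z_i\rangle$ and $|g(X_i)|$.

Let $\mathcal E$ be the event that all these bounds hold and that, in each epoch, the total wealth stays below $e^\Gamma$. There are at most $4N+5$ sequences, and the initial total wealth is $N+1$. So epoch $k$ contributes a failure probability of at most

$$(9N+11)e^{-\Gamma}\le\frac{\alpha}{(k+1)(k+2)},$$

where we used $N\ge2$. Hence $\mathbb P(\mathcal E)\ge1-\alpha$. On $\mathcal E$, each listed sequence satisfies, for $t$ in the corresponding epoch,

$$\Big|\sum_{i\le t}(Y_i-\bar Y_i)\Big|\le\delta_t\sum_{i\le t}\bar Y_i+\epsilon\Delta_t.\tag{8}$$

The bounds for $g\in\mathcal G$ extend to all $h\in\mathcal H$ by averaging. All guarantees below are proved on $\mathcal E$.

Applying (8) to $1-\xi_i$, and using $\sum_{T_{\rm warm}<i\le T}\rho_i\le96\Delta_T$, gives

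$$A_T\ge S_T(a)-2\Delta_T\ge S_T(b)-98\Delta_T.\tag{9}$$

**Lemma A.2 (Certified stage).** For every round $t\le\tau$,

$$\hat L_t(w)\le\epsilon t+13\epsilon\Delta_t,\qquad S_t(w)\ge V_t-99\Delta_t.$$

*Proof.* For $t\le T_{\rm warm}$, use $w=0$ and $V_t\le64\Delta_t$. Now let $t>T_{\rm warm}$. The first inequality of (3) holds at $t-1$, and round $t$ adds at most $1/\delta_t\le\epsilon\Delta_t$. This proves the first bound.

If $L_t(h)\le\epsilon t$, then (8) gives $\hat L_t(h)\le(1+3\delta_t)\epsilon t$. So $(1-3\delta_t)h$ is feasible for $\hat V_t$, and $\hat V_t\ge V_t-3\Delta_t$. By (3), $S_t(w)\ge V_t-97\Delta_t$ for all $t<\tau$.

Finally, if $h$ is feasible for $V_\tau$, then $(1-1/\tau)h$ is feasible for $V_{\tau-1}$. So $V_{\tau-1}\ge V_\tau-2$, which gives the bound at $\tau$. ∎

For a set $J$ of defensive rounds, let $P_J(v)=\sum_{i\in J}|v_i|p_i$. A *piece* is the intersection of an interval $(\tau,t]$ with one epoch.

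**Lemma A.3 (Defensive stage).** Let $J$ be a piece, and let $\delta,\Delta$ be the values in its epoch. For all $h\in\mathcal H$,

$$\hat L_J(b)\le(1+3\delta)P_J(b)+2\epsilon\Delta,\qquad P_J(h)\le(1+5\delta)L_J(h)+4\epsilon\Delta.$$

*Proof.* Each factor in (5) has the form $1+z$ with $|z|\le\delta$. Thus $\ln(1+z)\ge z-z^2\ge z-\delta|z|$. Every wealth is below $e^\Gamma$. Summing over $J$ and dividing by $\delta^2$ gives

$$(1-\delta)\hat L_J(b)\le(1+\delta)P_J(b)+\epsilon\Delta,\qquad(1-\delta)P_J(g)\le(1+\delta)\hat L_J(g)+\epsilon\Delta.$$

Use $(1+\delta)/(1-\delta)\le1+3\delta$ in both. In the second, insert $\hat L_J(g)\le(1+\delta)L_J(g)+\epsilon\Delta$ from (8), and average over $g$. ∎

### A.2 Proof of Theorem 4.2

*Arbitrary streams.* Fix $t>T_{\rm warm}$. We first show that

$$\hat L_t(b)\le\epsilon t+28\epsilon\Delta_t.\tag{10}$$

For $t\le\tau$ this follows from Lemma A.2. For $t>\tau$, that lemma gives $\hat L_\tau(b)\le\kappa Q+13\epsilon\Delta_t$. A piece $J$ in epoch $k$ has $P_J(b)\le\epsilon2^k$ by (6). Lemma A.3 then gives $\hat L_J(b)\le P_J(b)+5\epsilon\Delta$. Summing over pieces and applying (6) proves (10).

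Write $\delta=\delta_t$. By (8) and (10), $(1-\delta)L_t(b)\le\epsilon t(1+58\delta)$. Since $\rho_i$ is nonincreasing, $L_t(a)\le(1-64\delta)L_t(b)$. Applying (8) to $l_i^{\rm out}$ gives

$$t\,\mathrm{ER}_t\le(1+\delta)L_t(a)+2\epsilon\delta t\le\epsilon t\big[(1+3\delta)(1-64\delta)(1+58\delta)+2\delta\big].$$

The bracket is at most $(1+3\delta)(1-6\delta)+2\delta\le1$. This proves (2).

*I.i.d. streams.* Let $t\ge T_{\rm warm}$ and $\delta=\delta_t$. By (8), every $h\in\mathcal H$ satisfies

$$|\hat L_t(h)/t-r(h)|\le\delta(r(h)+2\epsilon),\qquad|S_t(h)/t-s(h)|\le3\delta.$$

Feasibility of $h_{t+1}$ gives $r(h_{t+1})\le\epsilon(1+2\delta)/(1-\delta)\le\epsilon(1+4\delta)$. So $h_{t+1}/(1+4\delta)$ has risk at most $\epsilon$. It follows that $s(h_{t+1})\le s^*+4\delta$ and $\hat V_t\le ts^*+7\Delta_t$.

If $h^*$ attains $s^*$, then $(1-3\delta)h^*$ is feasible for $\hat V_t$. So $\hat V_t\ge t(s^*-6\delta)$ and $s(h_{t+1})\ge s^*-9\delta$. Hence, for all $i>T_{\rm warm}$,

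$$r(h_i)\le\epsilon(1+6\delta_i),\qquad s(h_i)\ge s^*-14\delta_i.$$

Applying (8) to $w$ now gives

$$\hat L_t(w)\le(1+\delta)(\epsilon t+9\epsilon\Delta_t)+\epsilon\Delta_t\le\epsilon t+12\epsilon\Delta_t,$$

$$S_t(w)\ge ts^*-T_{\rm warm}-23\Delta_t\ge\hat V_t-T_{\rm warm}-30\Delta_t.\tag{11}$$

Both checks in (3) therefore always pass, and $\tau=\infty$. For $t>T_{\rm warm}$,

$$R_t=(1-\rho_t)\kappa\,r(h_t)\le(1-64\delta_t)(1+6\delta_t)\epsilon\le\epsilon.$$

This proves (1). ∎

### A.3 Proof of Theorem 4.3

Part (a) follows from $\tau=\infty$, (9) and (11).

For part (b), fix $\beta\in[0,1/2]$ and $h\in\mathcal H$. Define the additive set function

$$\Phi_J=\epsilon|J|+(2\beta-\epsilon)S_J(h)-\beta^2L_J(h)/\epsilon.$$

By the AM–GM inequality and $2\beta\le1$,

$$\min\{1,\epsilon/p\}\ge\max\{\epsilon,\ 2\beta-\beta^2p/\epsilon\}\qquad(0\le p\le1).\tag{12}$$

*Certified stage.* We claim that $V_t\ge\Phi_t$ for every $t$. Put $s=S_t(h)/t$ and $r=L_t(h)/t$, so that $r\le s\le1$.

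- If $r\ge\epsilon$, the router $(\epsilon/r)h$ is feasible and saves at rate $s\epsilon/r$.
- If $r<\epsilon$, let $\lambda=(\epsilon-r)/(1-r)$. The router $(1-\lambda)h+\lambda\bar g$ is feasible and saves at rate $s+\lambda(1-s)$.

For fixed $r$, this rate is affine in $s$. It equals $\epsilon$ at $s=r$ and $\min\{1,\epsilon/r\}$ at $s=1$. The quantity $\Phi_t/t$ is also affine in $s$. It equals $\epsilon-r(\beta-\epsilon)^2/\epsilon$ at $s=r$ and $2\beta-\beta^2r/\epsilon$ at $s=1$. Comparing the endpoints with (12) proves the claim. Lemma A.2 now gives

$$S_t(b)\ge\Phi_t-99\Delta_T\qquad\text{at }t=\min\{T,\tau\}.$$

*Defensive stage.* Average the two lower bounds in (12) at $p=p_i$, with weights $1-|h(X_i)|$ and $|h(X_i)|$. Summing over a piece $J$ gives

$$S_J(b)\ge\epsilon|J|+(2\beta-\epsilon)S_J(h)-\beta^2P_J(h)/\epsilon.$$

If $\beta^2L_J(h)/\epsilon\le|J|$, Lemma A.3 gives $S_J(b)\ge\Phi_J-5\delta|J|-\Delta\ge\Phi_J-6\Delta$. Otherwise $\Phi_J\le0$, and the same bound is trivial.

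Adding the two stages and using (9), we get $A_T\ge\Phi_T-(99+18+98)\Delta_T$, simultaneously for all $h$ and $\beta$. Let $h$ attain $V_T=sT$. Then

$$\Phi_T/T\ge\epsilon(1-s)+2\beta s-\beta^2.$$

The choice $\beta=\min\{s,1/2\}$ gives $\varphi(s)$. For $\epsilon\le1/4$, the choice $\beta=\sqrt\epsilon$ gives $(2\sqrt\epsilon-\epsilon)s$. ∎

### A.4 Proof of Theorem 4.4

(a) Let $\beta=\min\{s,1/2\}$ and $x=\epsilon/\beta<1$. Present $\beta T$ rounds of loss $x$, then $(1-s)T$ rounds of loss one, then $(s-\beta)T$ rounds of loss zero.

The router that accepts all losses below one saves $sT$ calls with total loss $\epsilon T$. Every feasible $h$ has $S_T(h)\le\sum_t(1-l_t)+L_T(h)\le sT$. So $V_T=sT$.

Let $n_1,n_2,n_3$ be the numbers of calls saved in the three phases. Safety at the ends of the first two phases gives $n_1\le\beta^2T$ and $xn_1+n_2\le\epsilon(\beta+1-s)T$. Therefore

$$A_T\le\epsilon(\beta+1-s)T+(1-x)\beta^2T+(s-\beta)T=T\varphi(s).$$

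(b) Present $(1-s)T$ rounds of loss one, then $sT$ rounds of loss $x=\epsilon/s$. The same router now meets the tolerance at all times, so $V_T^\circ=sT$.

The first phase is a prefix of a constant stream, which is i.i.d. with $s^*=\epsilon$. So with probability at least $1-2\alpha$, both $n_1\ge\epsilon(1-s)T-o(T)$ and $n_1+xn_2\le\epsilon T$ hold. In that case

$$A_T\le sT-(s/\epsilon-1)n_1\le T\varphi(s)+o(T).\qquad∎$$

### A.5 Proof of Theorem 5.1

Write $c=c(\epsilon)$. The definition of $F$ gives the recursion

$$F(x_0,\dots,x_m)=\Big(1-\frac\epsilon{x_m}\Big)\Big(1+F(x_0,\dots,x_{m-1})-\frac{x_m}{x_{m-1}}\Big).\tag{13}$$

**(a) Admissibility.** Define a potential $u$ on levels. Set $u(\infty)=0$, and $u(x)=1$ for $x\le\epsilon$. For $x\in(\epsilon,1]$, let $u(x)$ be one plus the supremum of $F$ over chains ending at $x$. Then $1\le u\le c$ on $(0,1]$. By (13),

$$u(p)-1\ge(1-\epsilon/p)\,(u(\mu)-p/\mu)\qquad(\epsilon<p<\mu\le1).\tag{14}$$

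This also holds for $\mu=\infty$, where the right side is zero.

Let $\Psi_t=\int u\,d\nu_t$. We claim that $\Psi_t-\Psi_{t-1}\ge pG_t(p)$, where $p=p_t$. For $p=0$ both sides vanish. For $p>0$, let $\eta$ be the measure of the original levels of the moved mass, and let $z\le p$ be its total mass. For $\theta\ge p$ we have $\eta((\theta,\infty])=\min\{p,y_{t-1}(\theta)+\epsilon\}$. So (7) reads $G_t(p)=\int(1/p-1/\mu)\,d\eta(\mu)$, and

$$\Psi_t-\Psi_{t-1}-pG_t(p)=z\,(u(p)-1)-\int(u(\mu)-p/\mu)\,d\eta(\mu).$$

The integrand vanishes at $\mu=\infty$. If $p\le\epsilon$, all of $\eta$ sits there, and the claim follows. If $p>\epsilon$, at least mass $\epsilon$ sits there. By (14), the integral is then at most

$$\frac{z-\epsilon}{1-\epsilon/p}\,(u(p)-1)\le z\,(u(p)-1),$$

because $z\le p$. This proves the claim.

Summing gives $\sum_{\tau<i\le t}p_iG_i(p_i)\le\Psi_t-\Psi_\tau\le c\,\epsilon t-Q$. Dividing by $c$ yields (6).

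**(a) Savings.** Let $h$ attain $V_T^\circ$. If $T\le\tau$, Lemma A.2 and (9) suffice. So assume $T>\tau$, and put $E=(Q-L_\tau(h))_+$.

*The certified stage gains $E$ over $h$.* Let $\ell=\min\{\epsilon\tau,L_\tau(\bar g)\}$. Since $M=1$, we have $h\le\bar g$, and so $\ell\ge L_\tau(h)$. Some $h'$ on the segment from $h$ to $\bar g$ has $L_\tau(h')=\ell$. As $h'\ge h$ and losses are at most one,

$$V_\tau\ge S_\tau(h')\ge S_\tau(h)+\ell-L_\tau(h).$$

Also $Q\le\min\{\epsilon\tau,\hat L_\tau(\bar g)\}\le\ell+2\Delta_T$, by (8). Lemma A.2 therefore gives

$$S_\tau(w)\ge S_\tau(h)+E-101\Delta_T.\tag{15}$$

*The defensive stage loses at most $E$.* A piece $J\subseteq(\tau,T]$ in epoch $k$ has $L_J(h)\le\epsilon2^k$. Lemma A.3 then gives $P_J(h)\le L_J(h)+9\epsilon\Delta$. Hence

$$P_{(\tau,t]}(h)\le\epsilon t-L_\tau(h)+27\epsilon\Delta_T\qquad(\tau<t\le T).\tag{16}$$

For $\theta>0$, regard $y_t(\theta)$ as a bank balance. It starts at $y_\tau(\theta)=\epsilon\tau-Q\,\mathbb I\{\theta\ge1\}$. Round $i$ deposits $\epsilon$ and withdraws $\mathbb I\{p_i\le\theta\}\min\{p_i,y_{i-1}(\theta)+\epsilon\}$. Let $W(\theta)$ be the total withdrawn over $(\tau,T]$, and let

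$$W_h(\theta)=\sum_{\tau<i\le T}h(X_i)\,p_i\,\mathbb I\{p_i\le\theta\}.$$

Call round $i$ *short* if $y_{i-1}(\theta)+\epsilon<p_i\le\theta$. If no round is short, which is always the case for $\theta\le\epsilon$, then $W(\theta)\ge W_h(\theta)$.

Otherwise let $t\le T$ be the last short round. Then $y_t(\theta)=0$, so the withdrawals through round $t$ total $\epsilon t-Q\,\mathbb I\{\theta\ge1\}$. The terms of $W_h(\theta)$ through round $t$ are bounded by (16). Each later withdrawal is at least the corresponding term of $W_h(\theta)$. In all cases,

$$W(\theta)\ge W_h(\theta)-27\epsilon\Delta_T\,\mathbb I\{\theta>\epsilon\}-E\,\mathbb I\{\theta\ge1\}.$$

Integrate against $\theta^{-2}d\theta$ on $(0,\infty)$. A round with $p_i>0$ contributes $G_i(p_i)$ on the left and $h(X_i)$ on the right. A round with $p_i=0$ has $G_i(0)=1\ge h(X_i)$. Thus

$$\sum_{\tau<i\le T}G_i(p_i)\ge S_{(\tau,T]}(h)-27\Delta_T-E.$$

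Adding (15) gives $c\,S_T(b)\ge V_T^\circ-128\Delta_T$. Inequality (9) completes part (a).

**(b)** Choose a chain with $\gamma(1+F)>1$. By continuity we may take every $x_j/\epsilon$ rational. Let $X_t=l_t$, and let $\mathcal G$ consist of $0$, $\bar g$ and the thresholds $\mathbb I\{x\le x_j\}$. Put

$$t_j=T\prod_{i=j+1}^m(1-\epsilon/x_i),\qquad j=0,\dots,m,$$

with $T$ large and every $t_j$ an integer. Present loss $x_j$ in the rounds $(t_{j-1},t_j]$, where $t_{-1}=0$.

We have $V^\circ_{t_j}\ge\epsilon t_j/x_j$ for each $j$. For $j=0$, use the router $(\epsilon/x_0)\bar g$. For $j\ge1$, use $\mathbb I\{x\le x_j\}$. It saves $t_j-t_{j-1}=\epsilon t_j/x_j$ calls, and its loss $x_j(t-t_{j-1})_+$ is at most $\epsilon t$ for all $t\le t_j$.

Suppose a method had both guarantees. Since $\alpha<1/2$, they hold together on some realization. With $x_{m+1}=0$, summation by parts gives

$$\epsilon T\ge T\,\mathrm{ER}_T=\sum_{j=0}^m(x_j-x_{j+1})A_{t_j}\ge\gamma\epsilon\sum_{j=0}^m\Big(1-\frac{x_{j+1}}{x_j}\Big)t_j-o(T)=\gamma(1+F)\,\epsilon T-o(T).$$

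This is impossible for large $T$.

**(c)** For the upper bound, let $\omega=\Lambda-\ln\Lambda+2$. Then $\omega\ge\Lambda/e$, so $\ln(1/(\epsilon\omega))\le\omega-1$. We show $F\le\omega-1$ by induction on $m$, the case $m=0$ being trivial.

- If $x_m\ge\epsilon\omega$, then $F\le\sum_j\ln(x_{j-1}/x_j)\le\ln(1/x_m)\le\omega-1$.
- If $x_m<\epsilon\omega$, then (13) and the induction hypothesis give $F\le(1-1/\omega)\omega=\omega-1$.

For the lower bound, let $n$ be the largest integer with $\epsilon\Lambda n(n+1)\le1$. We have $n\ge1$ because $\epsilon\Lambda\le1/e$. Take the chain with terms $\epsilon\Lambda\,i(i+1)$ for $i=n,\dots,1$. Every product in $F$ is at least $1-\sum_i1/(\Lambda i(i+1))\ge1-1/\Lambda$. Since $(n+2)^2>1/(\epsilon\Lambda)$,

$$F\ge\Big(1-\frac1\Lambda\Big)\sum_{i=1}^{n-1}\frac2{i+2}\ge\Big(1-\frac1\Lambda\Big)\,2\ln\frac{n+2}3\ge\Big(1-\frac1\Lambda\Big)(\Lambda-\ln\Lambda-\ln9).$$

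Therefore $c\ge1+F\ge\Lambda-\ln\Lambda-\ln9\ge\Lambda-\ln\Lambda-3$. ∎
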